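# BANDWIDTH SELECTION AND SPECTRAL GAPS: THE PRICE OF ADAPTATION AT EACH DENSITY

Claude

*Autonomous unpublished manuscript*

Plug-in and stabilized bandwidth selectors discard the sample characteristic function beyond a cut-off frequency. In the worst case, choosing this frequency from the data is known to cost a logarithmic factor. Here the cost is determined, up to constants, for each spectrum separately. A cut-off with a constant threshold is proposed. Assume only that $G=\int (f'')^2$ is bounded and that $n$ is large. The resulting estimate of $G$ then attains the error bound of the ideal cut-off, with the mean squared error multiplied by $C(1+\gamma)$, where $\gamma$ is the length in octaves of a gap in the spectrum. If the spectrum does not revive after falling, $\gamma$ is bounded and no logarithm is lost, whatever the rate of decay. A lower bound shows that our risk bound for $G$ cannot be improved in order throughout a neighborhood of any spectrum without failing elsewhere. Corresponding upper bounds are proved for the stabilized bandwidth, when $f$ has slightly more than two derivatives, and for estimating a bounded density at a point.

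*Key words and phrases.* Kernel density estimation, bandwidth selection, characteristic function, quadratic functional, oracle inequality, Lepski's method.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ and characteristic function $\phi$, and consider the kernel estimate
$$\hat f_\beta(x)=(n\beta)^{-1}\sum_{i=1}^n w\{(x-X_i)/\beta\}.$$
Let $\beta_{0n}$ minimize its mean integrated squared error (MISE). To first order, $\beta_{0n}$ is a known multiple of $(nG)^{-1/5}$, where
$$G=G(f)=\int\{f''(x)\}^2dx=\pi^{-1}\int_0^\infty\lambda^4|\phi(\lambda)|^2d\lambda .$$
Least squares cross-validation estimates $\beta_{0n}$ with relative error of order $n^{-1/10}$ [Hall and Marron (1987)].

Chiu (1991) traced this slow rate to the high frequencies of the sample characteristic function $\tilde\phi$. He discarded everything beyond the first $\lambda$ at which $n|\tilde\phi(\lambda)|^2$ falls below a constant. He assumed that $\phi$ has no zeros and that $|\phi(\lambda)|^2$ eventually lies between multiples of $\lambda^{-K_2}$ and $\lambda^{-K_1}$. For $10<K_1\le K_2<2K_1-10$ he obtained the rate $n^{-1/2}$, with a variance that Fan and Marron (1992) showed to be best possible. He singled out the regular decay of $|\phi|$ as the essential condition. Other cut-offs were proposed by Chiu (1992), Wu (1995) and Politis (2003).

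Minimax theory makes no assumption of regular decay, and it leads to a different kind of rule. The rates for known smoothness are due to Bickel and Ritov (1988) and Hall and Marron (1991). Efromovich and Low (1996) showed that, below the root $n$ range, unknown smoothness costs a power of $\log n$. Their rule and those of Laurent (2005), Klemelä (2006) and Giné and Nickl (2008) accordingly use logarithmic thresholds, as does the method of Lepski (1990) for estimation at a point. A logarithmic threshold, however, discards signal at ordinary densities as well as at the least favorable ones.

This leaves two questions. At which densities must a price for adaptation be paid, and how large must it be? Can one rule pay that price and no more, without being told that the decay is regular? We answer both for $G$, up to constant factors. The price is governed by the number of octaves for which the spectrum stays at the noise level before it rises again. This number can be of order $\log n$, but it is bounded for the usual densities.

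Section 2 defines the ideal cut-off, and Section 3 identifies the source of the logarithm. Section 4 gives the proposed rule, its risk bound and the matching lower bound. The stabilized selector is treated in Section 5 and local bandwidths in Section 6. Section 7 contains examples, and Section 8 the assumptions and proofs.

## 2. Octaves and the ideal cut-off

Fix $L\ge1$ and $0<\varepsilon\le1$. Outside Section 6 we assume $G(f)\le L$. The procedures of Sections 4 and 5 use $\varepsilon$ but not $L$. Unless indicated otherwise, the constants $c,C$ and the meaning of "$n$ large" depend only on $L$, $\varepsilon$ and the constants in any assumption being used.

Let $\tilde\phi(\lambda)=n^{-1}\sum_k\exp(i\lambda X_k)$. Then
$$P_n(\lambda)=\{n|\tilde\phi(\lambda)|^2-1\}/(n-1)$$
is unbiased for $|\phi(\lambda)|^2$. For the octaves $I_j=(2^{j-1},2^j]$, $j\ge1$, put
$$E_j=\int_{I_j}|\phi|^2,\qquad \hat E_j=\int_{I_j}P_n,\qquad \mu_j=n2^{-j/2}E_j,\qquad Z_j=n2^{-j/2}\hat E_j .$$
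We call $(E_j)$ the *spectrum* of $f$. In an octave with little signal, $Z_j-\mu_j$ is of order at most one, so $\mu_j$ serves as a signal-to-noise ratio.

Suppose that $G$ is estimated by
$$\hat G_J=\pi^{-1}\int_0^{2^J}\lambda^4P_n(\lambda)\,d\lambda .$$
The quadratic part of the noise and the bias are bounded by multiples of
$$\sigma_J=2^{9J/2}/n\qquad\text{and}\qquad B_J=\sum_{j>J}2^{4j}E_j=\sum_{j>J}\sigma_j\mu_j .$$
The noise also has a linear part. Put $t_j=(2^j+n^{1/10})/n$, call octave $j$ *strong* if $E_j\ge2t_j$, and let
$$H=1+\sum_{j\ \rm strong}2^{8j}E_j,\qquad j_0=\max\{j:2^{9j}\le\varepsilon nH/2\}.$$
The strong octaves contribute linear noise of order at most $(H/n)^{1/2}\asymp\sigma_{j_0}$. We therefore consider only $J\ge j_0$, and define the ideal error
$$r_n=\min_{J\ge j_0}(\sigma_J+B_J).\tag{2.1}$$
Let $J^*$ be the smallest minimizer. Theorem 3 shows that $r_n^2$ is the order of the minimax risk for someone who knows every $E_j$ up to a constant factor.

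## 3. The source of the logarithm

Given numbers $z_j$, a level $t$ and a range $a\le j\le b$, define the *first crossing* to be the smallest $J$ in the range such that
$$\sum_{j=J+1}^m z_j^2\le t(m-J)\qquad\text{for all }m\text{ with }J<m\le b.\tag{3.1}$$
Equivalently, it is the smallest maximizer of $\sum_{a<j\le J}(z_j^2-t)$.

Put $\tau=33600(2+\pi L)$, and let $J^\circ$ be the first crossing of $(\mu_j)$ at level $\tau$ on $j_0\le j<\infty$. Define
$$\Psi_n=\sigma_{J^\circ}+B_{J^\circ},\qquad \gamma_n=(J^*-J^\circ)^+,\qquad p_n=\sum_{J^\circ<j\le J^*}\mu_j^2.\tag{3.2}$$
Like $r_n$, these depend on $f$ only through its spectrum. We call $\gamma_n$ the *gap*. It counts the octaves that are on average at the noise level but that the ideal cut-off still includes.

**THEOREM 1.** *Let $G(f)\le L$ and let $n$ be large.*

(a) *We have $r_n^2\le\Psi_n^2\le C(1+p_n)r_n^2$, $\ p_n\le\tau\gamma_n$ and $\gamma_n\le\log_2n$.*

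(b) *Under Assumption 1 of Section 8, $\gamma_n\le C$.*

(c) *Without that assumption, $\sum_{k=k_0}^Kp_{2^k}\le CK$ for all $K$, where $k_0$ is a constant.*

Assumption 1 says that no octave has much more energy than the largest in an earlier block of fixed length. It permits zeros of $\phi$ and prescribes no rate of decay. Part (c) shows that no density can keep $p_n$ large at most of the sample sizes $2^k$.

## 4. The proposed cut-off

We apply the same crossing rule to the data. Let $j_1$ be the largest $j$ with $2^j\le n^{1/4}$, and put
$$\hat H=1+\sum_{j=1}^{j_1}2^{8j}\hat E_j\,1\{\hat E_j\ge t_j\},\qquad \hat\jmath_0=\max\{j\le j_1:2^{9j}\le\varepsilon n\hat H\},$$
$$\hat v=2+\int_0^{2^{j_1}}P_n(\lambda)\,d\lambda .$$
Let $\hat J$ be the first crossing of $(Z_j)$ at level $700\hat v$ on $\hat\jmath_0\le j\le j_1$. The proposed cut-off is $\hat\Lambda=2^{\hat J}$, and the estimate of $G$ is $\hat G=\hat G_{\hat J}$.

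The level does not grow with $n$. An octave adjacent to the accepted ones only has to exceed a constant. An octave preceded by $g$ empty ones needs $Z_j^2$ of order $g$.

**THEOREM 2.** *For $n$ large and every density with $G(f)\le L$,*
$$E(\hat G-G)^2\le C\,\Psi_n^2\le C'(1+\gamma_n)\,r_n^2 .$$

The next theorem shows that $\Psi_n$ is the right benchmark. For a nonnegative sequence $e=(e_j)$, write $r_n(e)$ and $\Psi_n(e)$ for (2.1) and (3.2) computed from $e$. Let
$$\mathcal N(e)=\{f:\ G(f)\le L,\ \ \eta e_j\le E_j(f)\le e_j\text{ for all }j\ge1\}.$$

**THEOREM 3.** *There are constants $\delta,\eta>0$ such that the following hold for $n$ large and every $e$ with $\sum2^{4j}e_j\le\delta$.*

(a) *With the infimum taken over all estimates,*
$$c\,r_n(e)^2\le\inf_T\sup_{f\in\mathcal N(e)}E_f\{T-G(f)\}^2\le C\,r_n(e)^2 .$$

(b) *Suppose that $E_f\{T-G(f)\}^2\le K\Psi_n(f)^2$ for all $f$ with $G(f)\le L$. Then*
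$$\sup_{f\in\mathcal N(e)}E_f\{T-G(f)\}^2\ge c_K\Psi_n(e)^2,$$
*where $c_K>0$ depends only on $K$, $L$ and $\varepsilon$.*

Thus an estimate that satisfies the bound of Theorem 2, with any constant, cannot improve its order throughout any set $\mathcal N(e)$. The restriction on $e$ only fixes the unit of measurement. Indeed $\sum2^{4j}E_j\le16\pi G$, and multiplying the data by $b$ divides $G$ by $b^5$.

REMARK 1. The thresholds of Efromovich and Low (1996) and Giné and Nickl (2008) grow with the distance from a fixed starting level. In (3.1) the distance is measured from the candidate $J$ itself. The rule is an order selection criterion of Akaike's type applied to octaves. The overshoot of such criteria was studied by Shibata (1976).

REMARK 2. It is known that regularity across scales makes smoothness estimable [Giné and Nickl (2010)], and Assumption 1 is a form of the polished tail condition of Szabó, van der Vaart and van Zanten (2015). In inverse problems, Bauer and Reiß (2008) obtained an oracle inequality without a logarithm, on average over a Gaussian prior. Theorems 2 and 3 need neither regularity nor a prior. The idea of justifying a function-specific benchmark by a superefficiency bound appears in Cai and Low (2015).

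## 5. The stabilized bandwidth selector

Let $W$ be the characteristic function of $w$. Following Chiu (1991), but with the new cut-off, put
$$S_n(\beta)=\frac{\pi}{n\beta}\int w^2+\int_0^{\hat\Lambda}P_n(\lambda)\{1-W(\beta\lambda)\}^2d\lambda .$$
Let $\hat\beta$ be its smallest minimizer on $\mathcal H_n=[n^{-1/5}/\log n,\ n^{-1/5}\log n]$.

**THEOREM 4.** *Under Assumptions 2 and 3, for $n$ large,*
$$E\log^2(\hat\beta/\beta_{0n})\le C(1+p_n)\min(r_n^2,\ n^{-1/5}).$$

Assumption 2 requires $E_j\le L2^{-2js}$ for some $s>2$. When the gap is bounded, $\hat\beta$ attains both the rate of cross-validation and the rate of the ideal cut-off.

**COROLLARY 1.** *Let Assumptions 2 and 3 hold. Put $a_0=(4s-8)/(4s+1)$ and $a=\min(a_0,1/2)$. Then, for $n$ large,*
$$E(\hat G-G)^2\le C\max\{n^{-1},\ (n^{-2}\log n)^{a_0}\}.\tag{5.1}$$
*If Assumption 1 also holds, then*
$$E(\hat G-G)^2\le Cn^{-2a},\qquad E\log^2(\hat\beta/\beta_{0n})\le Cn^{-2\max(a,1/10)}.\tag{5.2}$$

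The bound (5.1) is the usual adaptive rate, so nothing is given up in the worst case. The rates in (5.2) are those for known smoothness. For smooth densities the estimates also come as close as desired to the information bounds.

**THEOREM 5.** *Let $f$ be fixed and let Assumptions 2 and 3 hold with $s>17/4$. Then*
$$\hat G-G=\frac2n\sum_{i=1}^n\{f^{(4)}(X_i)-G\}+\xi_n,\qquad\limsup_{n\to\infty} nE\xi_n^2\le C_f\,\varepsilon,$$
*where $C_f$ does not depend on $\varepsilon$. Moreover,*
$$\log(\hat\beta/\beta_{0n})=-(\hat G-G)/(5G)+o_p(n^{-1/2}).$$

In Chiu's notation it is enough that $K_1>19/2$. No lower bound on $|\phi|$ is needed.

REMARK 3. The lower bound of Theorem 3 concerns $G$, which determines the asymptotically optimal bandwidth. For $\beta_{0n}$, and for the problem of Section 6, we prove upper bounds only. The constant 700 was chosen for ease of proof, and no claim is made about small samples. Unlike Chiu's rule, ours is not exactly scale equivariant.

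## 6. Local bandwidth selection

The argument applies to other ordered families of estimates whose noise grows geometrically; see Lemma 2. We illustrate this with the classical setting of Lepski's method.

Let $f\le L$, with $L$ known, and let $f$ be continuous at $x_0$. Let $K$ be a kernel whose Fourier transform is even, infinitely differentiable, between 0 and 1, equal to 1 on $[-1,1]$ and zero outside $[-2,2]$. Write $\hat f_j$ for the estimate of $f(x_0)$ with kernel $K$ and bandwidth $2^{-j}$. In this section put
$$b_j=E(\hat f_j-\hat f_{j-1}),\qquad \sigma_j=(2^j/n)^{1/2},\qquad B_J=\sum_{j>J}|b_j|,$$
$$\mu_j=b_j/\sigma_j,\qquad Z_j=(\hat f_j-\hat f_{j-1})/\sigma_j .$$
The range is $0\le j\le j_1$, where $j_1$ is now the largest $j$ with $2^j\le n/(\log n)^3$. On this range let $\hat J$ be the first crossing of $(Z_j)$ at level $700L$, let $J^\circ$ be that of $(\mu_j)$ at level $33600L$, and let $J^*$ be the smallest minimizer of $\sigma_J+B_J$. Put $\gamma_n=(J^*-J^\circ)^+$.

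**THEOREM 6.** *In this setting, for $n$ large and with $C$ depending only on $L$ and $K$,*
$$E\{\hat f_{\hat J}-f(x_0)\}^2\le C(1+\gamma_n)\min_{0\le J\le j_1}(\sigma_J+B_J)^2 .$$
*If $(|b_j|)$ satisfies Assumption 1, then $\gamma_n$ is bounded. If in addition $b_j=O(2^{-js})$ for some $s>0$, the risk is $O(n^{-2s/(2s+1)})$.*

The corresponding rate for Lepski's method is $(\log n/n)^{2s/(2s+1)}$ [Lepski (1990), Lepski and Spokoiny (1997)].

## 7. Examples

For the $\chi^2$ density with $k\ge6$ degrees of freedom, $|\phi(\lambda)|^2=(1+4\lambda^2)^{-k/2}$. Assumptions 1 and 2 hold with $s=(k-1)/2$. By (5.2), the relative error of $\hat\beta$ is at most of order $n^{-2/11}$ for $k=6$, $n^{-2/5}$ for $k=8$ and $n^{-1/2}$ for $k\ge10$.

Take $k=8$ for comparison. Cutting where $n|\phi|^2$ reaches a constant leaves a bias of order $n^{-3/8}$. Cutting where $\mu_j^2$ reaches a multiple of $\log n$ leaves a bias of order $n^{-2/5}(\log n)^{1/5}$.

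For an example with a gap, take a spectrum with first crossing $J^\circ$ and set it to zero beyond $J^\circ$. Then give the single octave $J^\circ+g$ the value $\mu_j^2=\tau g$. Now $\gamma_n=g$ and $\Psi_n^2\asymp g\,r_n^2$. Provided that $\sum2^{4j}e_j\le\delta$, Theorem 3(b) shows that the factor $g$ cannot be avoided. The classical logarithm is the case $g\asymp\log n$.

## 8. Assumptions and proofs

ASSUMPTION 1. There are constants $C_0$, $m_0$ and $j_*$ such that $E_k\le C_0\max(E_{j+1},\dots,E_{j+m_0})$ whenever $k>j\ge j_*$.

ASSUMPTION 2. We have $1/L\le G\le L$ and, for some $s>2$, $E_j\le L2^{-2js}$ for all $j\ge1$.

ASSUMPTION 3. The kernel $w$ is a symmetric density with $\int|x|^3w(x)\,dx<\infty$, and $W$, $W'$ and $W''$ are $O(\lambda^{-3})$ as $\lambda\to\infty$.

The Gaussian and biweight kernels satisfy Assumption 3.

We first record some consequences of $G\le L$. We have $\sup f\le C$, $\sum2^{4j}E_j\le C$ and
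$$v_f:=\int_0^\infty|\phi|^2=\pi\int f^2\le1+\pi L.$$
A strong octave has $2^j\le Cn^{1/5}$, so $H\le Cn^{4/5}$. Hence, for $n$ large,
$$n^{1/10}\le2^{j_0}\le Cn^{1/5},\qquad \sigma_{j_0}^2\asymp H/n .\tag{8.1}$$
If $J^\circ>j_0$, then $\mu_{J^\circ}^2>\tau$. Since $\mu_j\le Cn2^{-9j/2}$, it follows that $2^{J^\circ}\le Cn^{2/9}$. So $J^\circ$ is also the first crossing on $j_0\le j\le j_1$.

For $j>J^\circ$ we have $\mu_j^2\le\tau j$. With (8.1), this gives
$$E_j<t_j/2\qquad(j>J^\circ).\tag{8.2}$$
Separating the strong octaves from the others gives
$$1+\sum_{j\le J}2^{8j}E_j\le H+5\cdot2^{9J}/n\qquad(J\ge j_0).\tag{8.3}$$

PROOF OF THEOREM 1. (a) Clearly $r_n\le\Psi_n$. If $J^*<J^\circ$, then $\sigma_{J^\circ}\le\sigma_{J^\circ}\mu_{J^\circ}\le B_{J^*}$, so $\Psi_n\le2r_n$. If $J^*\ge J^\circ$, the Cauchy–Schwarz inequality gives $B_{J^\circ}\le B_{J^*}+C\sigma_{J^*}p_n^{1/2}$. In both cases
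$$\sigma_{J^\circ}\le r_n.\tag{8.4}$$
The bound $p_n\le\tau\gamma_n$ is (3.1). Finally $\sigma_{J^*}\le r_n\le C$, so $J^*\le j_1$.

(b) By (3.1), $\mu_i^2\le\tau m_0$ for $J^\circ<i\le J^\circ+m_0$. Assumption 1 then gives
$$\mu_k^2\le C_0^2\tau m_0\,2^{J^\circ+m_0-k}\qquad(k>J^\circ).$$
If $J^*>J^\circ$, comparing $J^*$ with $J^*-1$ in (2.1) gives $\mu_{J^*}>1-\sigma_{J^*-1}/\sigma_{J^*}>1/4$. So $J^*-J^\circ\le C$.

(c) Let $h(n)=\sum_{j>J^\circ}\mu_j^2$, so that $p_n\le h(n)$. Since $\sum_{j>j_1}\mu_j\le C/\sigma_{j_1}\le1$, we have $h(n)\le\tau j_1+1\le C\log n$. Both $j_0$ and each $\mu_j$ are nondecreasing in $n$, and hence so is $J^\circ$. Doubling $n$ doubles each $\mu_j$, so (3.1) gives
$$h(n)\le\tau\{J^\circ(2n)-J^\circ(n)\}+h(2n)/4 .$$
Sum over $n=2^k$, $k_0\le k\le K$. The first terms telescope, and we get $\tfrac34\sum h(2^k)\le\tau J^\circ(2^{K+1})+h(2^{K+1})\le CK$. □

For a weight $q$, write $N(q)=\int q\,(P_n-|\phi|^2)$.

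**LEMMA 1.** *Let $q$ be real, bounded and supported in $[0,n]$. For $n$ large and $u\ge1$, with probability at least $1-8e^{-u}$,*
$$|N(q)|\le3(v_fu)^{1/2}\|q\|_2/n+Cu^2\|q\|_\infty/n+Cu\|q\phi\|_2/n^{1/2}.$$

PROOF. We use Theorem 3.4 of Houdré and Reynaud-Bouret (2003), in the form quoted by Giné and Nickl (2008). For a bounded symmetric degenerate kernel $h$ and any $\rho>0$, with probability at least $1-6e^{-u}$,
$$\Big|\sum_{i<k}h(X_i,X_k)\Big|\le2(1+\rho)^{3/2}A_1u^{1/2}+C_\rho(A_2u+A_3u^{3/2}+A_4u^2).$$
Here $A_1^2=\binom n2Eh^2$, $A_2$ is $n$ times the operator norm of $h$ on $L^2(f)$, $A_3^2=n\sup_xEh^2(x,X_1)$ and $A_4=\sup|h|$.

The statistic $\int qP_n$ is a $U$-statistic with kernel $\kappa(x-y)$, where $\kappa(x)=\int q(\lambda)\cos(\lambda x)\,d\lambda$. We have $\|\kappa\|_2^2=\pi\|q\|_2^2$ and $\|\kappa\|_\infty\le n\|q\|_\infty$. Convolution by $\kappa$ has norm at most $\pi\|q\|_\infty$ on $L^2$. So the degenerate part satisfies
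$$Eh^2\le v_f\|q\|_2^2,\qquad \max(A_2,A_3,A_4)\le Cn\|q\|_\infty .$$
Since $2\sqrt2<3$, a small $\rho$ gives the first two terms.

The linear part is $2n^{-1}\sum\{g(X_i)-Eg(X_1)\}$, where $g(x)=\operatorname{Re}\int q(\lambda)\phi(\lambda)e^{-i\lambda x}d\lambda$. Here $Eg^2\le C\|q\phi\|_2^2$ and $\|g\|_\infty\le n^{1/2}\|q\phi\|_2$. Bernstein's inequality gives the third term. □

For random variables, $\|\cdot\|_k$ denotes the $L^k$ norm. Integrating the tail bound and using (8.1) and (8.3), we get, for $j_0\le J\le j_1$,
$$\|N(q)\|_k\le C_k\sigma_J\qquad\text{if }\ |q(\lambda)|\le\lambda^4\,1\{0\le\lambda\le2^J\}.\tag{8.5}$$

The next lemma is the main step. It makes no reference to densities.

**LEMMA 2.** *Let $0\le j_0\le j_1\le\log_2n$, $v\ge1$ and $|\mu_j|\le n^2$, and let $n$ be large. Suppose that, for every block of consecutive indices in $(j_0,j_1]$, every unit vector $(a_j)$ on the block and $1\le u\le(\log n)^2$,*
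$$P\Big\{\Big|\sum a_j(Z_j-\mu_j)\Big|>3(vu)^{1/2}+D/8\Big\}\le8e^{-u},\tag{8.6}$$
*where $D$ is the Euclidean norm of $(\mu_j)$ on the block. Let $J^\circ$ be the first crossing of $(\mu_j)$ on $[j_0,j_1]$ at a level $\tau\ge33600v$, and let $J'\le j_1$ satisfy $\sum_{J'<j\le j_1}\mu_j^2\le1$. Suppose that, on an event $\Omega$, $\hat J$ is the first crossing of $(Z_j)$ at a level in $[700v,2100v]$, on a range $[\hat\jmath_0,j_1]$ with $j_0\le\hat\jmath_0\le J'$. Put $D_J^2=\sum_{J<j\le J^\circ}\mu_j^2$. Then*
$$P(\Omega,\ \hat J=J'+k)\le8\cdot2^{-20k}\quad(k\ge1),\qquad E(D_{\hat J}^2\,1_\Omega)\le Cv .$$

PROOF. The unit sphere of $\mathbb R^k$ has a $\frac12$-net with at most $5^k$ points. So on a block of length $k$,
$$P\{|Z-\mu|>6(vu)^{1/2}+D/4\}\le8\cdot5^ke^{-u}.\tag{8.7}$$

Suppose that $\hat J=J'+k$ on $\Omega$. Since $\hat J$ is a smallest maximizer, $|Z|^2>700vk$ on the block $(J',J'+k]$. On this block $D\le1$. Outside the event in (8.7) with $u=16k$, we would have $|Z|\le24(vk)^{1/2}+5/4\le26(vk)^{1/2}$, which is a contradiction. Since $5e^{-16}<2^{-20}$, the first claim follows.

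Now suppose that $\hat J=J=J^\circ-k$ on $\Omega$, with $k\ge1$. On the block $(J,J^\circ]$ we have $D_J^2>\tau k$, while $|Z|^2\le2100vk\le D_J^2/16$. Hence $|Z-\mu|\ge3D_J/4$. Take $u=\min\{D_J^2/(200v),(\log n)^2\}$. Then $6(vu)^{1/2}<D_J/2$ and $5^k\le e^{u/2}$, so (8.7) bounds the probability by $8e^{-u/2}$. Therefore
$$E(D_{\hat J}^21_\Omega)\le8\sum_{j_0\le J<J^\circ}D_J^2\big[\exp\{-D_J^2/(400v)\}+\exp\{-(\log n)^2/2\}\big].$$
This is at most $Cv$, because $\tau(J^\circ-J)<D_J^2\le n^5$. □

PROOF OF THEOREM 2. Let $\Omega$ be the event that
$$|\hat v-2-v_f|\le1\qquad\text{and}\qquad|\hat E_j-E_j|\le(E_j+t_j)/4\quad(1\le j\le j_1).$$
Lemma 1 with $u=(\log n)^2$ gives $P(\Omega^c)\le n^{-5}$. Since $|\hat G|\le Cn^{5/4}$ and $\Psi_n^2\ge c/n$, the contribution of $\Omega^c$ is negligible. Put $v=1+v_f$. On $\Omega$ we have $v\le\hat v\le3v$.

We next locate $\hat\jmath_0$ on $\Omega$. A strong octave has $\hat E_j\ge5E_j/8\ge t_j$. So $\hat H\ge H/2$ and $\hat\jmath_0\ge j_0$. An octave counted in $\hat H$ has $E_j\ge3\hat E_j/5\ge3t_j/5$, and hence $j\le J^\circ$ by (8.2). Then (8.3) gives
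$$\varepsilon n\hat H\le2\varepsilon nH+10\cdot2^{9J^\circ}<2^{9(J^\circ+2)},$$
so that $\hat\jmath_0\le J^\circ+1$.

Let $J'$ be the smallest index above $J^\circ$ with $\sigma_{J'}\ge B_{J^\circ}$. Then $\sigma_{J'}\le C\Psi_n$, $J'\le j_1$ and $\sum_{j>J'}\mu_j\le1$.

To verify (8.6), apply Lemma 1 to $q=\sum a_jn2^{-j/2}1_{I_j}$. By (8.1),
$$\|q\|_2^2=n^2/2,\qquad\|q\|_\infty/n\le n^{-1/20},\qquad\|q\phi\|_2^2/n=\sum a_j^22^{-j/2}\mu_j\le n^{-1/20}D .$$
The bound of Lemma 1 is thus at most $2.2(vu)^{1/2}+o(1)(1+D^{1/2})$, uniformly in $u\le(\log n)^2$. So Lemma 2 applies.

Let $N_0$ be $N(q)$ for the weight $\lambda^4$ restricted to $[0,2^{j_0}]$, and let $N_j$, $j>j_0$, be the same for $I_j$. On $\Omega$,
$$\pi|\hat G-G|\le|N_0|+\sum_{j_0<j\le j_1}|N_j|\,1\{\hat J\ge j\}+B_{J^\circ}+C\sigma_{J^\circ}D_{\hat J}.\tag{8.8}$$
By (8.5), Hölder's inequality and Lemma 2, the sum has $L^2$ norm on $\Omega$ at most
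$$C\sum_{j>j_0}\sigma_jP(\Omega,\ \hat J\ge j)^{1/4}\le C\sigma_{J'}\Big(1+\sum_{k\ge1}2^{9k/2}2^{-5k}\Big)\le C\sigma_{J'}.\tag{8.9}$$
The other terms of (8.8) have $L^2$ norm on $\Omega$ at most $C\Psi_n$. This proves the first inequality, and Theorem 1(a) gives the second. □

PROOF OF THEOREM 3. The upper bound in (a) is attained by $\hat G_J$ with $J=J^*(e)$. This follows from Lemma 1, the inequalities $E_j(f)\le e_j$, and (8.3) applied to $e$. For the lower bounds we use random perturbations, as in Bickel and Ritov (1988), and a constrained risk argument, as in Brown and Low (1996).

*Construction.* Let $F(x)=(1-\cos x)/(\pi x^2)$, and put
$$f_0(x)=\{F(x)+F(x-\pi)\}/2,\qquad f_1(x)=f_0(x/2)/2 .$$
These densities lie between constant multiples of $(1+x^2)^{-1}$, and their characteristic functions vanish outside $[-1,1]$.

Choose a real Schwartz function $\psi$ whose Fourier transform is supported in $1/2<|\lambda|<1$ and whose translates by multiples of some $b>0$ are orthonormal. For large $b$, such a transform is obtained by dividing an even bump by the square root of its $2\pi/b$-periodized square and normalizing. Put
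$$\psi_{jk}(x)=2^{j/2}\psi(2^jx-kb),\qquad j\ge1,\quad1\le k\le2^{j+1}.$$
These functions are orthonormal and integrate to zero. Moreover,
$$\int(1+x^2)\Big(\sum c_{jk}\psi_{jk}\Big)^2dx\le C\sum c_{jk}^2.\tag{8.10}$$
Indeed, multiplication by $x$ preserves Fourier supports, so different $j$ remain orthogonal. Within one level, $x\psi_{jk}=2^{-j}kb\,\psi_{jk}+2^{-j}(x\psi)_{jk}$, and the translates of a Schwartz function satisfy Bessel's inequality up to a constant.

For nonnegative sequences $d,d'$ with $d+d'\le e$ and independent random signs $\zeta_{jk}$, put
$$g_j=\Big(\frac{d_j}{\pi2^j}\Big)^{1/2}\sum_{k\le2^j}\psi_{jk},\qquad g=f_0+\sum_jg_j,\qquad u=\sum_j\Big(\frac{d_j'}{\pi2^j}\Big)^{1/2}\sum_{k>2^j}\zeta_{jk}\psi_{jk}.$$
The terms of level $j$ are bounded by $Ce_j^{1/2}/(1+x^2)$. So for small $\delta$, both $g$ and $g+u$ are densities, are at least $f_0/2$, and have $G\le1$. Their spectra are $d$ and $d+d'$.

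*Distance.* Let $\bar P$ be the law of the sample under $g+u$, averaged over the signs, and let $\chi=E_g(d\bar P/dP_g)^2$. Let $M$ be the Gram matrix in $L^2(1/g)$ of the summands of $u$, taken without their signs. With an independent copy $\zeta'$,
$$\chi=E(1+\zeta^TM\zeta')^n\le E\exp(n\zeta^TM\zeta')\le\det(I-n^2M^2)^{-1/2},$$
provided that $n\|M\|<1$. The last step replaces the signs by standard normal variables, whose moments are at least as large. Infinite sums are handled by truncation and Fatou's lemma.

By (8.10), $0\le M\le C\operatorname{diag}(2^{-j}d_j')$. Put $\mu_j'=n2^{-j/2}d_j'$. If $\max_j2^{-j/2}\mu_j'$ is below a small absolute constant, then $n\|M\|\le1/2$ and
$$\chi\le\exp(n^2\operatorname{tr}M^2)\le\exp\Big(C\sum_j\mu_j'^2\Big).\tag{8.11}$$

*Separation.* We have $G(g+u)+G(g-u)-2G(g)=2\int(u'')^2$. So with probability at least $1/2$ over the signs,
$$G(g+u)-G(g)\ge\Delta:=(16\pi)^{-1}\sum2^{4j}d_j' .$$
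Let $A=\{T>G(g)+\Delta/2\}$. The average risk over the signs is at least $(\Delta^2/4)\{1/2-\bar P(A)\}$. The risk at $g$ is at least $(\Delta^2/4)P_g(A)$, and $\bar P(A)^2\le\chi P_g(A)$. Hence
$$\text{some }g+u\text{ has risk at least }\Delta^2/16,\quad\text{or }g\text{ has risk at least }\Delta^2/(64\chi).\tag{8.12}$$
The same holds for a single alternative whose value of $G$ differs from $G(g)$ by at least $\Delta$ in either direction.

*Part* (a). Take $\eta\le1/4$. Let $m$ be the smallest index with $m\ge j_0$ and $B_m\le\sigma_{m+1}$. Then $r_n\le C\sigma_m$.

Suppose that $m>j_0$, so that $B_{m-1}>\sigma_m$. Take $d=e/2$ and $d_j'=c(\sigma_m/B_{m-1})e_j1\{j\ge m\}$, with $c$ small. Then $\sum\mu_j'\le c$ and $\Delta=c\sigma_m/(16\pi)$. All the densities lie in $\mathcal N(e)$, so (8.11) and (8.12) give the claim.

Suppose that $m=j_0$. Take $d=e$. Put $y_j=2^{4j-1}(nH)^{-1/2}$ for $j=0$ and for strong $j$, and $y_j=0$ otherwise. A strong octave has $2^{9j}\le nH$, so $y_j\le1/2$. Compare $g$ with
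$$\tilde g=(1-y_0)f_0+y_0f_1+\sum_{j\ge1}(1-y_j)g_j\in\mathcal N(e).$$
The functional $G$ is convex and additive over disjoint frequency ranges, and $G(f_1)=G(f_0)/32$. Therefore
$$G(g)-G(\tilde g)\ge c\Big(y_0+\sum y_j2^{4j}e_j\Big)=\frac c2\,(H/n)^{1/2}.$$
By (8.10),
$$\log\chi\le n\int(\tilde g-g)^2/g\le Cn\Big(y_0^2+\sum y_j^2e_j\Big)\le C.$$
Now (8.12) and (8.1) give the claim.

*Part* (b). Write $\sigma=\sigma_{J^\circ}$ and $B=B_{J^\circ}$, computed from $e$. By (8.4) and part (a), the claim holds whenever $B/\sigma$ is bounded by a constant depending on $K$. So we may assume that $B/\sigma$ is large.

Take $d_j=e_j1\{j\le J^\circ\}$ and $d_j'=\eta e_j1\{j>J^\circ\}$. Then $g+u\in\mathcal N(e)$ and $\Delta=\eta B/(16\pi)$. By (8.2), truncating $e$ at $J^\circ$ does not change $H$, and hence it changes neither $j_0$ nor $J^\circ$. So $\Psi_n(g)=\sigma$.

Let $m$ be the largest index with $\sigma_m\le B$. By (3.1),
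$$\sum_{j>J^\circ}\mu_j^2\le\tau(m-J^\circ)+(B/\sigma_{m+1})^2\le\tau\log(B/\sigma)+1 .$$
Also $2^{-j/2}\mu_j'\le\eta\tau^{1/2}$. If $\eta$ is small, depending only on $L$, then (8.11) gives $\chi\le3B/\sigma$. The second alternative in (8.12) would imply $K\sigma^2\ge cB\sigma$, which is false for large $B/\sigma$. The first alternative proves the claim. □

PROOF OF THEOREM 4. Let $m_2=\int x^2w(x)\,dx$ and $U(x)=-2x^{-3}W'(x)\{1-W(x)\}$. Assumption 3 and a Taylor expansion give, for $x>0$,
$$|U(x)-m_2^2|+|xU'(x)|\le Cx,\qquad|U(x)|+|xU'(x)|\le C\min(1,x^{-5}).\tag{8.13}$$
Put
$$\Gamma(\beta)=\int_0^\infty\lambda^4U(\beta\lambda)|\phi(\lambda)|^2d\lambda,\qquad\hat\Gamma(\beta)=\int_0^{\hat\Lambda}\lambda^4U(\beta\lambda)P_n(\lambda)\,d\lambda .$$
By Assumption 2, $\Gamma(\beta)\to\pi m_2^2G$ and $\beta\Gamma'(\beta)\to0$, uniformly in $f$ and in $\beta\in\mathcal H_n$.

Parseval's formula gives
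$$\pi\,\mathrm{MISE}(\beta)=\frac\pi{n\beta}\int w^2+\int_0^\infty|\phi(\lambda)|^2\big[\{1-W(\beta\lambda)\}^2-n^{-1}W^2(\beta\lambda)\big]d\lambda .$$
Since $c\min(1,x^2)\le1-W(x)\le Cx^2$, the bias term lies between $c\min(1,\beta^4)$ and $C\beta^4$. Hence $\beta_{0n}\asymp n^{-1/5}$. Setting the derivative to zero gives
$$n\beta_{0n}^5\Gamma(\beta_{0n})=\pi\int w^2+O(n^{-3/5}).\tag{8.14}$$

Let $\mathcal B=[n^{-1/5}/C_1,\,C_1n^{-1/5}]$, with $C_1$ a large constant. Let $Y_0$ and $Y_j$ be the suprema over $\beta\in\mathcal B$ of $|N(q)|$ for the weight $\lambda^4U(\beta\lambda)$ restricted to $[0,2^{j_0}]$ and to $I_j$. Bound each supremum by the value at one point plus the integral of the absolute derivative in $\log\beta$. With $\omega_j=\min(1,n2^{-5j})$, (8.5) and (8.13) then give
$$\|Y_0\|_k\le C_k\sigma_{j_0},\qquad\|Y_j\|_k\le C_k\omega_j\sigma_j,\qquad\sigma_{j_0}+\sum_j\omega_j\sigma_j\le Cn^{-1/10}.\tag{8.15}$$
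On $\Omega$,
$$\sup_{\mathcal B}|\hat\Gamma-\Gamma|\le Y_0+\sum_{j_0<j\le\hat J}Y_j+C\sum_{j>\hat J}\omega_j\sigma_j\mu_j.\tag{8.16}$$

If $\mathcal B$ is replaced by $\mathcal H_n$, the moment bounds grow by at most a factor $(\log n)^6$, and the bias is at most $CB_{j_0}=o(1)$. By Markov's inequality, $\sup_{\mathcal H_n}|\hat\Gamma-\Gamma|\le\pi m_2^2G/4$ outside an event of probability $O(n^{-2})$. That event is negligible, since $|\log(\hat\beta/\beta_{0n})|\le C\log\log n$ always.

Outside that event, the identity $n\beta^2S_n'(\beta)=n\beta^5\hat\Gamma(\beta)-\pi\int w^2$ shows that $\hat\beta$ is an interior stationary point and lies in $\mathcal B$. Comparison with (8.14) gives
$$\{5+o(1)\}\log(\hat\beta/\beta_{0n})=-\log\{\hat\Gamma(\hat\beta)/\Gamma(\hat\beta)\}+O(n^{-3/5}).\tag{8.17}$$

It remains to bound the right side of (8.16) in $L^2$ on $\Omega$. Using $\omega_j\le1$, the argument for (8.8) gives the bound $C\Psi_n\le C(1+p_n)^{1/2}r_n$. For the other bound, note that $\mu_j\le1$ when $j>J^*$, because $\sigma_j\mu_j\le B_{J^*}-B_j\le\sigma_j$ by (2.1). So $\mu_j\le D_{\hat J}+p_n^{1/2}+1$ for every $j>\hat J$. Now (8.15) and Lemma 2 give the bound $C(1+p_n)^{1/2}n^{-1/10}$. □

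PROOF OF COROLLARY 1. If $s>4$, then $H\le C$. If $s\le4$, a strong octave has $2^j\le Cn^{2/(4s+1)}$ and $2^{8j}E_j\le L2^{(17/2-2s)j}$, so $H/n\le Cn^{-2a}$. In both cases $\sigma_{j_0}\le Cn^{-a}$. Taking $2^J\asymp\max(2^{j_0},n^{2/(4s+1)})$ in (2.1) gives $r_n\le Cn^{-a}$. Theorems 1, 2 and 4 now give (5.2).

For $j>J^\circ$ we have $\mu_j\le C\min\{(\log n)^{1/2},\,n2^{-(2s+1/2)j}\}$, by the bound on $h(n)$ and Assumption 2. Summing gives $B_{J^\circ}\le C(n^{-2}\log n)^{a_0/2}$. With (8.4) and Theorem 2, this proves (5.1). □

PROOF OF THEOREM 5. Here $H$ is bounded, $2^{j_0}\asymp n^{1/9}$ and $\sum_{j>j_0}\mu_j\to0$. Also $B_{j_0}=o(n^{-1/2})$. So for large $n$ we have $J^\circ=j_0$ and $J'=j_0+1$.

By (8.2), no octave above $j_0$ is strong. Hence $\|N_j\|_4\le C\sigma_j$, and (8.9) holds, with constants free of $\varepsilon$. The octaves above $j_0$ and the degenerate part of $N_0$ therefore contribute at most $C\sigma_{j_0}^2\le C\varepsilon H/n$ in mean square. In the linear part of $N_0$, the function $g$ of Lemma 1 converges in $L^2$ to $\pi f^{(4)}$. Since $f$ is bounded and $Ef^{(4)}(X_1)=G$, the first claim follows.

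By Lemma 2, $\hat J-j_0=O_p(1)$. By the first bound in (8.13), replacing $U(\beta\lambda)$ by $m_2^2$ changes the noise terms in (8.16) by $O_p(n^{1/9-1/5}n^{-1/2})$. So
$$\hat\Gamma(\hat\beta)-\Gamma(\hat\beta)=\pi m_2^2(\hat G-G)+o_p(n^{-1/2}),$$
and (8.17) gives the second claim. □

PROOF OF THEOREM 6. We may assume $B_0<\infty$. Write $K_j(x)=2^jK(2^jx)$. For a unit vector $(a_j)$,
$$\sum a_j(Z_j-\mu_j)=n^{-1/2}\sum_i\{h(x_0-X_i)-Eh(x_0-X_1)\},$$
where $h=\sum a_j2^{-j/2}(K_j-K_{j-1})$. The transform of $K_j-K_{j-1}$ is bounded by 1 and vanishes outside $2^{j-1}<|\lambda|<2^{j+1}$. At most two of these sets overlap, so $\int h^2\le3/\pi$. Also $\sup|h|\le C2^{j_1/2}$. Bernstein's inequality gives (8.6) with $v=L$.

Apply Lemma 2 with $j_0=\hat\jmath_0=0$ and with $\Omega$ the whole sample space. Take $J'$ as in the proof of Theorem 2, but not larger than $j_1$. Rosenthal's inequality gives $\|\hat f_j-E\hat f_j\|_4\le C\sigma_j$. Continuity at $x_0$ gives
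$$|E\hat f_J-f(x_0)|\le B_J\le B_{J^\circ}+C\sigma_{J^\circ}D_J .$$
The argument for (8.8) and (8.9) now bounds the risk by $C(\sigma_{J^\circ}+B_{J^\circ})^2$. The comparison with the ideal error and the bound on $\gamma_n$ are proved as in Theorem 1(a) and (b), with $|\mu_j|$ and $|b_j|$ in place of $\mu_j$ and $E_j$. The last claim follows by taking $2^J\asymp n^{1/(2s+1)}$. □
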